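# THE MATRIX–VECTOR COST OF BACKWARD STABLE TBIRKA

Claude

*Autonomous unpublished manuscript*

## Abstract

The bilinear iterative rational Krylov algorithm (BIRKA) reduces a large bilinear dynamical system to one of small order $r$. Its truncated variant (TBIRKA) keeps $M$ terms of a Volterra series and is regarded as the cheaper of the two. Choudhary and Ahuja gave conditions for the backward stability of TBIRKA with inexact linear solves, and proposed Krylov recycling to meet them. We ask how cheap a backward stable TBIRKA can be.

We count products with the state matrix in exact arithmetic. The systems have one input and one output, the state matrix is symmetric with spectrum in a fixed negative interval, and the initial guess is generic with distinct poles in that interval. The backward error $\varepsilon$ tends to zero with $M$ and $r$ fixed. Let $L$ be the conjugate gradient iteration bound for one solve at the smallest shift. We prove that every algorithm, even a randomized one, needs $2ML-\mathcal O(\log L)$ products in the worst case. This holds both for one step of TBIRKA and for its converged output.

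The constant $2M$ is sharp. One step can be done with $2ML+\mathcal O(1)$ products. A whole run can be done at the same leading cost under contraction and linear independence assumptions, which our hard systems satisfy. If the bilinear term of these systems is small, a backward stable run of BIRKA on them takes at most about $2L$ products. Hence, at high accuracy, truncation can multiply the cost by a factor arbitrarily close to $M$.

*MSC: 65F10, 65Y20, 93A15, 68Q17.*

## 1. Introduction

A bilinear dynamical system is linear in its state and in its input separately. Such systems are often too large to simulate repeatedly, and model order reduction replaces them by small ones. BIRKA [3] does this by a fixed point iteration of interpolatory projections. TBIRKA [11] cuts the Volterra series behind these projections after $M$ terms. The same device is used for other classes of systems [10].

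As written, every step of TBIRKA requires $2Mr$ shifted linear solves, where $r$ is the reduced order. For large systems these solves are iterative, and hence inexact. One then wants backward stability: the computed reduced model should be the exact output for a nearby full model.

Beattie, Gugercin and Wyatt [2] obtained this property for linear systems by using Petrov–Galerkin solves. Choudhary and Ahuja extended the analysis to BIRKA [6] and to TBIRKA [7]. For TBIRKA they impose further orthogonality conditions, and propose recycling BiCG [1] to meet them at no added cost. They also consider TBIRKA more efficient than BIRKA when $M<r$. This leaves open how much a stable implementation can save by sharing work between its solves.

The closest lower bounds we know concern one positive definite system with condition number $\kappa$. Nemirovski and Yudin [15] treated deterministic algorithms, and Braverman et al. [4] treated randomized ones. Dereziński, Epperly and Meyer [9] recently proved that $(\frac14-o(1))\sqrt\kappa\log(1/\varepsilon)$ products are needed; see also Shamir [17]. These bounds have the size of a single solve. They also concern a solution vector, whereas a reduced model consists of only $r^2+2r$ numbers.

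We show that the worst-case cost of a backward stable TBIRKA is asymptotically that of $2M$ solves. We work with symmetric state matrices and generic initial guesses with real poles, and let the backward error tend to zero. The lower bound (Theorem 5) covers recycling, deflation, block methods and every other method that accesses the state matrix only through products. It holds for the converged output too, where the shifts themselves depend on the unknown matrix.

The upper bounds show that the factor $r$ can be removed (Theorem 7), and so can the number of outer iterations in a nondegenerate run (Theorem 8). The factor $M$ is caused by truncation. On the same hard systems, with a small bilinear term, BIRKA costs at most about two solves (Corollary 9).

Section 2 recalls the algorithms and defines the cost. Section 3 proves the lower bound, and Section 4 shows that it is attained. Section 5 gives conclusions and open directions. We use the following notation.

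a. $\|\cdot\|$ is the Euclidean or spectral norm, and $s_{\min}$ is the smallest singular value.

b. $e_i$ is a coordinate vector, and $\Pi_{\mathcal S}$ is the orthogonal projector onto a subspace $\mathcal S$.

c. $\operatorname{vol}(X)=\det(X^TX)^{1/2}$.

d. $C$ is a positive constant that may change from line to line. Like the constants in $\mathcal O(\cdot)$, it may depend on the fixed parameters of a statement, but never on $\varepsilon$ or on the order of the full system. We always take $\varepsilon$ sufficiently small.

## 2. Background

We consider real systems $\zeta=(A,N,b,c)$ with one input and one output,
$$\dot x=Ax+Nxu+bu,\qquad y=cx .$$
Fix integers $M,r\ge1$ and numbers $0<\alpha<\beta$. We call $\zeta$ *admissible* if $A=A^T$ has its spectrum in $[-\beta,-\alpha]$. If $\alpha>1$, such a system satisfies the hypothesis $\|(sI-A)^{-1}\|_{H_\infty}<1$ of [7].

A reduced model of order $r$ is *regular* if it is similar to $\xi=(-\Sigma,\hat N,\hat b,\hat c)$, where
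$$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r),\quad 0<\sigma_1<\dots<\sigma_r,\quad \hat b=(1,\dots,1)^T,\quad \hat c_l\ne0\ \text{ for all } l .$$
This normal form is unique and depends smoothly on the realization. Thus regular models form an open subset of $\mathbb R^{r^2+2r}$. The $\sigma_l$ are the *shifts*.

**One step of TBIRKA** [11]. Given $\xi$, solve the following equations, with $j=2,\dots,M$:
$$\begin{aligned}V_1\Sigma-AV_1&=b\hat b^T,& V_j\Sigma-AV_j&=NV_{j-1}\hat N^T,\\ W_1\Sigma-A^TW_1&=c^T\hat c,& W_j\Sigma-A^TW_j&=N^TW_{j-1}\hat N.\end{aligned}\tag{1}$$
Put $V=\sum_jV_j$ and $W=\sum_jW_j$, and form
$$W^TV,\qquad W^TAV,\qquad W^TNV,\qquad W^Tb,\qquad cV.\tag{2}$$
The next iterate is, up to similarity,
$$\mathcal T(\xi)=\big((W^TV)^{-1}W^TAV,\ (W^TV)^{-1}W^TNV,\ (W^TV)^{-1}W^Tb,\ cV\big).$$

**One step of BIRKA** [3]. This is the same, with (1) replaced by
$$V\Sigma-AV-NV\hat N^T=b\hat b^T,\qquad W\Sigma-A^TW-N^TW\hat N=c^T\hat c.\tag{3}$$

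We write $U(\xi)=[V_1,\dots,V_M,W_1,\dots,W_M]$ for TBIRKA and $U(\xi)=[V,W]$ for BIRKA. The step for the system $(A+F,N,b,c)$ is denoted by $\mathcal T_F$.

As in [6, 7], the backward error is placed in $A$. Given a regular initial guess $\xi^0$, we consider two tasks.

* *Step task:* return $\mathcal T_F(\xi^0)$ for some real $F$ with $\|F\|\le\varepsilon$.
* *Run task:* return $\lim_{i\to\infty}\mathcal T_F^{\,i}(\xi^0)$ for some real $F$ with $\|F\|\le\varepsilon$.

A *solver* is given $N,b,c,\xi^0,\varepsilon$ and the fixed parameters. It learns about $A$ only through products $x\mapsto Ax$. It may choose the vectors adaptively and at random, and may do any measurable computation between products. Its *cost* is the largest number of products it makes.

Our unit of cost is
$$L_\sigma(\varepsilon)=\left\lceil\frac{\log\varepsilon}{\log q(\sigma)}\right\rceil,\qquad q(\sigma)=\frac{\sqrt{\sigma+\beta}-\sqrt{\sigma+\alpha}}{\sqrt{\sigma+\beta}+\sqrt{\sigma+\alpha}} .$$
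This is the usual bound for one solve. Indeed, the Krylov space of $A$ and $y$ of dimension $\ell$ contains an $x$ with $\|y-(\sigma I-A)x\|\le2q(\sigma)^\ell\|y\|$ [12]. Note that $q$ is decreasing.

The run task needs convergence. Let $\mathcal B$ be a closed ball of regular models centered at $\xi^0$, and let $\chi\ge2$. An admissible system is *contractive*, with parameters $\mathcal B$ and $\chi$, if:

* $\|N\|,\|b\|,\|c\|\le\chi$, and $\|(W^TV)^{-1}\|\le\chi$ on $\mathcal B$;
* $\mathcal T$ maps $\mathcal B$ into the concentric ball of half the radius, with Lipschitz constant at most $1-1/\chi$.

For BIRKA we also require $\|N\|\|\hat N\|\le\rho(\sigma_1+\alpha)$ on $\mathcal B$, for a parameter $0<\rho<1$. Then (3) is solved by the convergent sums obtained from (1) with $M=\infty$. In both cases, $\xi^*$ denotes the fixed point of $\mathcal T$ in $\mathcal B$.

For a contractive system, $U$ is built from resolvents and matrices of bounded norm. Also, $\mathcal T$ is a smooth function of the small matrices (2), which stay in a compact set. Therefore, for small $F$,
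$$\|\mathcal T_F-\mathcal T\|_{C^1(\mathcal B)}\le C\|F\|,\tag{4}$$
and $\mathcal T_F$ is again a contraction of $\mathcal B$.

We use three classical facts. Let $G$ be a $d\times n$ matrix of independent standard normal entries, with $d\ge n$. The law $\mathcal W(n,d)$ of $G^TG$ is invariant under orthogonal similarity.

**Theorem 1.**

(a) [8, Theorem II.13] *With probability at least $1-2e^{-t^2/2}$, all singular values of $G$ are within $\sqrt n+t$ of $\sqrt d$.*

(b) [14, Theorem 3.2.10] *The Schur complement of the $(1,1)$ entry of $G^TG$ has law $\mathcal W(n-1,d-1)$, and is independent of the first column of $G^TG$.*

(c) [13] *If $d\to\infty$ and $n/d\to q^2\in(0,1)$, the eigenvalue distribution of $G^TG/d$ converges weakly, in probability, to a law with a density supported on $[(1-q)^2,(1+q)^2]$.*

## 3. Bounding the Cost of Backward Stability from Below

We first construct a random system and show that TBIRKA behaves well on it (Lemma 2). Next, we show that the gradient of the reduced model with respect to $A$ contains a term of rank $4M$ (Lemma 3). A volume argument then limits how quickly products can capture this term (Lemma 4). Finally, we show that what remains makes the output unpredictable (Theorem 5).

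Fix a regular initial guess $\xi^0=(-\Sigma^0,\hat N^0,\hat b,\hat c^0)$ with shifts in $[\alpha,\beta]$. We assume that it is *generic*: given the other fixed data, $\hat N^0$ is nonzero and lies outside a proper algebraic subset of $\mathbb R^{r\times r}$. This subset is specified in the proofs of Lemmas 2 and 3. For $r=1$ the only condition is $\hat N^0\neq0$.

Put
$$q=q(\sigma^0_1),\quad L=L_{\sigma_1^0}(\varepsilon),\quad\gamma=\frac1L,\quad d=L^4,\quad n=\lfloor(q-\gamma)^2d\rfloor,\quad\tau=\frac{\sigma^0_1+\alpha}{(1-q)^2}.$$
With $G$ as above, let $K=G^TG/d$ and $A_h=\sigma_1^0I-\tau K$. Let $P,O\in\mathbb R^{n\times2M}$ have the columns $p_j=e_j$ and $o_j=e_j+e_{2M+j}$, and let $B=[P,O]$. Let $J\in\mathbb R^{2M\times2M}$ be the shift matrix, with $Je_j=e_{j+1}$ and $Je_{2M}=0$. With $\nu=\|\hat N^0\|/\sqrt2$ and $N_h=\nu PJO^T$, define
$$A=\begin{bmatrix}-\Sigma^0&0\\0&A_h\end{bmatrix},\quad N=\begin{bmatrix}\hat N^0&0\\0&N_h\end{bmatrix},\quad b=\begin{bmatrix}\hat b\\\gamma p_1\end{bmatrix},\quad c=\begin{bmatrix}\hat c^0&o_{2M}^T\end{bmatrix}.\tag{5}$$
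Only $A_h$ is random, and $\|N\|=\|\hat N^0\|$. Below, "with high probability" means with probability tending to one as $\varepsilon\to0$.

For an iterate $\xi$, split the solutions of (1) as
$$V_j=\begin{bmatrix}V_j^0\\\gamma V_j^h\end{bmatrix},\qquad W_j=\begin{bmatrix}W_j^0\\W_j^h\end{bmatrix},$$
and split $V$ and $W$ likewise. Put $R_l=(\sigma_lI-A_h)^{-1}$ and $Z_l=O^TR_lP$. By (1), column $l$ of $V_j^h$ is $R_lPv_{jl}$ and column $l$ of $W_j^h$ is $R_lOw_{jl}$, where
$$\begin{aligned}v_{1l}&=e_1,& v_{jl}&=\nu\sum_{l'}\hat N_{ll'}\,JZ_{l'}v_{j-1,l'},\\ w_{1l}&=\hat c_le_{2M},& w_{jl}&=\nu\sum_{l'}\hat N_{l'l}\,J^TZ_{l'}^Tw_{j-1,l'}.\end{aligned}\tag{6}$$

**Lemma 2.** *There are $\mathcal B$, $\chi$ and $C$, independent of $\varepsilon$, such that the following holds with high probability. The system (5) is admissible and contractive for TBIRKA, $s_{\min}(U(\xi^*))\ge\gamma/C$, and*
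$$\|\mathcal T_F(\xi)-\xi^0\|\le C\gamma\qquad\text{for all }\xi\in\mathcal B,\ \|F\|\le\varepsilon.\tag{7}$$
*If $\rho=\|\hat N^0\|^2/\sigma_1^0<1$, the same holds for BIRKA with this $\rho$.*

*Proof.* By Theorem 1(a) with $t=L$, the spectrum of $K$ lies in $[(1-q)^2,(1+q)^2]$ with high probability. Since $\tau(1-q)^2=\sigma_1^0+\alpha$ and $\tau(1+q)^2=\sigma_1^0+\beta$, the system is then admissible.

At $\xi=\xi^0$, the $r\times r$ matrices $V_j^0$ and $W_j^0$ solve Lyapunov equations with positive semidefinite right-hand sides. Moreover, $V_1^0$ is the positive definite Cauchy matrix $[1/(\sigma^0_l+\sigma^0_{l'})]$, and $W_1^0$ is congruent to it. Hence $V^0$ and $W^0$ are invertible on a small ball $\mathcal B$.

If $\gamma$ were zero in (5), we would therefore have $\mathcal T\equiv\xi^0$ on $\mathcal B$. The matrices (2) are affine in $\gamma$, with coefficients bounded in $C^1(\mathcal B)$. So $\|\mathcal T-\xi^0\|_{C^1(\mathcal B)}\le C\gamma$. This gives contractivity, and with (4) it gives (7). From now on, we call $\xi$ *close* if $\|\xi-\xi^0\|\le C\gamma$ with the constant of (7). In particular, $\xi^*$ is close.

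Let $\mu$ be the limiting eigenvalue distribution of $A_h$, given by Theorem 1(c). For fixed $i,j$ and continuous $f$, orthogonal invariance shows that, given the spectrum, $e_i^Tf(A_h)e_j$ has mean $\delta_{ij}\operatorname{tr}f(A_h)/n$ and variance $\mathcal O(1/n)$. It therefore tends to $\delta_{ij}\int f\,d\mu$ in probability. Thus, uniformly over close $\xi$,
$$Z_l\to z_lI,\qquad z_l=\int\frac{d\mu(x)}{\sigma_l^0-x}>0,\tag{8}$$
and $O^TR_l^2P$ also tends to a multiple of $I$.

The functions $(\sigma^0_l-x)^{-1}$ are linearly independent in $L^2(\mu)$, and $B$ has full column rank. Hence the Gram matrix of $[R_1B,\dots,R_rB]$ has a positive definite limit. With $D=\operatorname{diag}(z_l)$, (6) gives
$$v_{jl}\to\big((\nu\hat N^0D)^{j-1}\hat b\big)_l\,e_j,\qquad w_{jl}\to\big(\hat c^0(\nu D\hat N^0)^{j-1}\big)_l\,e_{2M+1-j}.$$
These scalar factors are nonzero for $\hat N^0=I$, and hence for generic $\hat N^0$. So $[V_1^h,\dots,V_M^h,W_1^h,\dots,W_M^h]$ has singular values at least $1/C$, and $s_{\min}(U)\ge\gamma/C$.

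For BIRKA, the condition involving $\rho$ holds on a small enough ball, and the same argument applies to the infinite sums. In the last step, we use that the first entry of $\sum_jv_{jl}$ is $1$ and the last entry of $\sum_jw_{jl}$ is $\hat c_l$. ∎

We follow one number attached to the reduced model $\mathcal T(\xi)$ of TBIRKA, namely its second transfer function at $(\sigma_1,\sigma_1)$:
$$\Phi_\xi(A_h)=cV\,E^{-1}\,(W^TNV)\,E^{-1}\,W^Tb,\qquad E=W^T(\sigma_1I-A)V.$$
Here $\sigma_1$ is the smallest shift of $\xi$. Let $\nabla_\xi$ be the gradient of $\Phi_\xi$ with respect to the symmetric matrix $A_h$, for fixed $\xi$ and the trace inner product.

**Lemma 3.** *With high probability, for every close $\xi$,*
$$\nabla_\xi=R_1B\,\Xi\,B^TR_1+\sum_{l=2}^r\ \sum_{a,a'=1}^2R_l^aB\,\Xi_{laa'}B^TR_l^{a'},$$
*where all $\Xi$'s are $4M\times4M$ matrices and $s_{\min}(\Xi)\ge\gamma/C$.*

*Proof.* The block $A_h$ contributes to the entries of $cV$, $W^Tb$, $W^TNV$ and $E$, respectively, $\gamma$ times sums of the terms
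$$e_{2M}^TZ_lv_{jl},\qquad w_{il}^TZ_le_1,\qquad\nu\,w_{il'}^TZ_{l'}JZ_lv_{jl},\qquad w_{il'}^T\,O^TR_{l'}R_1^{-1}R_lP\,v_{jl},\tag{9}$$
with $i,j\le M$. By partial fractions, $R_{l'}R_1^{-1}R_l$ is a combination of $R_1,\dots,R_r$ and $R_2^2,\dots,R_r^2$. Note that $R_1^2$ does not occur. Hence
$$\Phi_\xi=f(\gamma,\xi;Z_1,\dots,Z_r,Z_2',\dots,Z_r'),\qquad Z_l'=O^TR_l^2P,\tag{10}$$
for a rational function $f$ that does not depend on $n$.

The derivative of $R_l$ in a direction $H$ is $R_lHR_l$. The chain rule now gives the stated form, with
$$\Xi=\frac12\begin{bmatrix}0&\Gamma^T\\\Gamma&0\end{bmatrix},\qquad\Gamma_{ab}=\frac{\partial f}{\partial(Z_1)_{ab}}.$$
At $\gamma=0$, the function $f$ does not depend on the $Z$'s. So $\Gamma/\gamma$ tends in probability, uniformly over close $\xi$, to the matrix $\Gamma^0=\partial_{Z_1}\partial_\gamma f$. This is evaluated at $\gamma=0$, $\xi=\xi^0$ and the scalar limits of the $Z$'s. It remains to show that $\Gamma^0$ is invertible.

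*$\Gamma^0$ is triangular.* At $\gamma=0$, the derivative $\partial_\gamma f$ is a combination of the terms (9), with coefficients that do not depend on the $Z$'s. By (6), it is therefore a combination of words
$$e_{2M}^TY_kJY_{k-1}J\cdots JY_1e_1,$$
where each $Y_t$ is some $Z_l$ or $Z_l'$. The four types in (9) have lengths $k=j$, $i$, $i+j$ and $i+j-1$. So $k\le2M$, with equality only for the entries of $(W_M^h)^TN_hV_M^h$.

Differentiating with respect to $(Z_1)_{ab}$ replaces one factor $Y_t$ by $e_ae_b^T$, and the other factors are scalar. The result is a multiple of
$$(e_{2M}^TJ^{k-t}e_a)(e_b^TJ^{t-1}e_1).$$
This vanishes unless $a-b=2M-k$. Thus $\Gamma^0$ is lower triangular, and its diagonal comes only from the words of length $2M$.

*The diagonal is nonzero.* The words of length $2M$ contribute $\mathsf y^T(W_M^h)^TN_hV_M^h\mathsf x$, where
$$\mathsf x=(V^0)^{-1}(\sigma_1^0I+\Sigma^0)^{-1}\hat b,\qquad\mathsf y=(W^0)^{-1}(\sigma_1^0I+\Sigma^0)^{-1}(\hat c^0)^T.$$
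Suppose the $Z_l$ are diagonal, and put $D_t=\operatorname{diag}((Z_1)_{tt},\dots,(Z_r)_{tt})$. By (6), the contribution is
$$\nu^{2M-1}\big(\hat c^0D_{2M}\hat N^0\cdots\hat N^0D_{M+1}\mathsf y\big)\big(\mathsf x^TD_M\hat N^0\cdots\hat N^0D_1\hat b\big).$$
We obtain $\Gamma^0_{tt}$ by replacing $D_t$ with $e_1e_1^T$ and every other $D_{t'}$ with $D$. So $\Gamma_{tt}^0/\nu^{2M-1}$ is a rational function of $\hat N^0$.

Take $\hat N^0=sI$ and let $s\to0$. Then $V^0\to V_1^0$ and $W^0\to W_1^0$, so $\mathsf x\to e_1$ and $\mathsf y\to e_1/\hat c^0_1$. The rational function equals $s^{2M-2}(z_1^{2M-1}+o(1))$, so it is not identically zero. Hence it is nonzero for generic $\hat N^0$. ∎

Now consider a solver of cost $m\le2ML$ applied to (5), and fix its random seed. A product with $A$ gives the same information as a product with $K$. After orthogonalizing and padding, we may assume that the solver multiplies $K$ by exactly $m$ orthonormal vectors $x_1,\dots,x_m$. Let $X_t=[x_1,\dots,x_t]$, $\mathcal S_t=\operatorname{range}X_t$ and
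$$S_t=K-KX_t(X_t^TKX_t)^{-1}X_t^TK .$$
The matrix $S_t$ vanishes on $\mathcal S_t$, and $K-S_t$ is determined by the first $t$ products. Moreover,
$$\text{given the first $t$ products, }\ d\cdot S_t\big|_{\mathcal S_t^\perp}\ \text{ has law }\ \mathcal W(n-t,d-t).\tag{11}$$
This is the rectangular form of the observation used by Braverman et al. [4]. It follows by induction from Theorem 1(b) and orthogonal invariance. Indeed, the next product reveals only $S_tx_{t+1}$, and $S_{t+1}$ is the Schur complement of $S_t$ with respect to $x_{t+1}$. It stays true if we continue the sequence adaptively beyond $t=m$.

**Lemma 4.** *Let $Q=I-\Pi_{\mathcal S_m}$. With high probability, uniformly over solvers, every close $\xi$ satisfies*
$$\|Q\nabla_\xi Q\|\ge\gamma\,q^{m/(2M)}/C.$$

*Proof.* Put $\mathcal U_t=\operatorname{range}B+\mathcal S_t+K\mathcal S_t$, which is determined by the first $t$ products. Regard each product of the solver as one *stage*. For the analysis, append $2r-2$ further stages. An appended stage that starts at time $t$ multiplies $K$ by an orthonormal basis of $\mathcal U_t\cap\mathcal S_t^\perp$. The final time $t_*$ is at most $CL$.

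*Step 1: one stage.* For a stage that starts at time $t$ and ends at time $t'$, let $\mathcal F=(\mathcal U_t+\mathcal S_{t'})\cap\mathcal S_t^\perp$. This space is determined at time $t$ and has dimension at most $CL$. Let $Y$ be an orthonormal basis of it, and $Y_\perp$ one of its complement in $\mathcal S_t^\perp$.

By (11), the pair $(Y^TS_tY,\ Y_\perp^TS_tY)$ is conditionally distributed as
$$\big(G_1^TG_1/d,\ \ G_2(G_1^TG_1)^{1/2}/d\big).$$
Here $G_1$ and $G_2$ are standard Gaussian matrices with $\dim\mathcal F$ columns, and with $d-t$ and $n-t-\dim\mathcal F$ rows. Apply Theorem 1(a) with deviation $L$, and take a union bound over the stages. With high probability, every stage satisfies
$$Y^TS_tY=I+\mathcal O(\gamma),\qquad\text{all singular values of }Y_\perp^TS_tY\text{ are }q+\mathcal O(\gamma).\tag{12}$$

The rest of the proof is deterministic. Let $\xi$ be close, and put $K'=(\sigma_1I-A_h)/\tau=K+\mathcal O(\gamma)I$. Define $S_t'$ from $K'$ as $S_t$ was defined from $K$. On $\mathcal S_t^\perp$, these two matrices are the inverses of the compressions of $K'^{-1}$ and $K^{-1}$. Since $K$ and $K^{-1}$ are bounded, $S_t'=S_t+\mathcal O(\gamma)$. So (12) holds for $S_t'$ too.

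*Step 2: the volume of the residuals.* Let
$$B_t=S_t'K'^{-1}B=B-K'X_t(X_t^TK'X_t)^{-1}X_t^TB.$$
At the start of a stage, $\operatorname{range}B_t\subset\mathcal F$. If $X$ holds the vectors of that stage, the quotient formula for Schur complements gives
$$B_{t'}=\Lambda B_t,\qquad\Lambda=I-S_t'X(X^TS_t'X)^{-1}X^T.$$

Consider a stage of the solver, so that $X=x$ is one vector. By (12), $S_t'x/(x^TS_t'x)=x+g+\mathcal O(\gamma)$, where $g\perp\mathcal F$ and $\|g\|=q$. Choose an orthonormal basis $y_1,\dots,y_{4M}$ of $\operatorname{range}B_t$ with $y_i\perp x$ for $i\ge2$, and put $a=x^Ty_1$. Then $\Lambda y_i=y_i$ for $i\ge2$, and
$$\Lambda y_1=(y_1-ax)-ag+\mathcal O(\gamma).$$
The first two terms are orthogonal to each other and to $y_2,\dots,y_{4M}$. So this stage multiplies the volume by at least
$$\sqrt{1-a^2+a^2q^2}-C\gamma\ \ge\ q-C\gamma .$$

In an appended stage we can take $X=Y$. Then $\Lambda Y=-Y_\perp(Y_\perp^TS_t'Y)(Y^TS_t'Y)^{-1}$, so by (12) the volume is multiplied by at least $(q/2)^{4M}$. Since $\operatorname{vol}(B)=1$ and $m\gamma\le2M$, we conclude that
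$$\operatorname{vol}(B_{t_*})\ge q^m/C.\tag{13}$$

*Step 3: removing the other shifts.* Let
$$\pi(x)=\prod_{l=2}^r\Big(\frac{\sigma_l-x}{\sigma_l-\sigma_1}\Big)^2,\qquad\Omega=S'_{t_*}\,\pi(A_h).$$
Because of the appended stages, $\mathcal S_{t_*}$ contains $A_h^i\mathcal S_m$ for $i\le2r-2$, and $A_h^i\operatorname{range}B$ for $i\le2r-3$. The matrix $S'_{t_*}$ annihilates all these spaces. The functions $(\pi(x)-1)/(\sigma_1-x)$ and $\pi(x)/(\sigma_l-x)^a$, for $l\ge2$ and $a=1,2$, are polynomials of degree at most $2r-3$. Hence
$$\Omega=\Omega Q,\qquad\Omega R_1B=B_{t_*}/\tau,\qquad\Omega R_l^aB=0\quad(l\ge2).$$
Lemma 3 now gives $\Omega(Q\nabla_\xi Q)\Omega^T=\tau^{-2}B_{t_*}\Xi B_{t_*}^T$. Since $\|\Omega\|\le C$,
$$C\|Q\nabla_\xi Q\|\ \ge\ \|B_{t_*}\Xi B_{t_*}^T\|\ \ge\ \big(\operatorname{vol}(B_{t_*})^2\,|\det\Xi|\big)^{1/(4M)} .$$
The claim follows from (13) and $s_{\min}(\Xi)\ge\gamma/C$. ∎

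Let $\mathcal Z_\varepsilon$ be the set of systems of the form (5) that satisfy the conclusions of Lemma 2. They are admissible and have order $\mathcal O(\log^4(1/\varepsilon))$.

**Theorem 5.** *Let $\xi^0$ be a generic regular initial guess with shifts in $[\alpha,\beta]$, and let $\varepsilon$ be sufficiently small. Consider either the step task or the run task for TBIRKA. A solver that succeeds with probability at least $1/2$ on every system in $\mathcal Z_\varepsilon$ has cost at least*
$$2ML-C\log L,\qquad L=L_{\sigma_1^0}(\varepsilon).$$

*Proof.* We may assume that the cost is $m\le2ML$. On the random system (5), the solver succeeds with probability at least $1/2-o(1)$. We bound this probability from above for each value of the seed.

For the step task, put $\xi=\xi^0$. For the run task, let $\xi$ be the output. Let $\phi$ be the second transfer function of the output at $(\sigma_1,\sigma_1)$, where $\sigma_1$ is the smallest shift of $\xi$. Both $\xi$ and $\phi$ are determined by the $m$ products.

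If the solver succeeds on a system in $\mathcal Z_\varepsilon$, then in both tasks its output is $\mathcal T_F(\xi)$, and $\xi$ is close by (7). By (4),
$$|\Phi_\xi(A_h)-\phi|\le C\varepsilon.\tag{14}$$

Choose an orthonormal basis $u_i$ of $\mathcal S_m^\perp$ that is determined by the products. Consider the list of at most $n^2$ unit vectors $u_i$ and $(u_i\pm u_j)/\sqrt2$. If the bound of Lemma 4 holds, some entry of $Q\nabla_\xi Q$ in this basis has modulus at least
$$\delta=\gamma\,q^{m/(2M)}/(Cn).$$
By polarization, some $u$ in the list then satisfies
$$|u^T\nabla_\xi u|\ge\delta.\tag{15}$$

Fix one $u$ in the list. Extend $x_1,\dots,x_m$ to an orthonormal basis of $u^\perp$, and condition on the products with all these $n-1$ vectors. This fixes $\xi$ and $\phi$. By (11), $K$ is a fixed matrix plus $s\,uu^T$, where $d\cdot s$ is chi-squared with $d-n+1\ge2$ degrees of freedom. So $s$ has density at most $d/2$.

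By (10) and the Sherman–Morrison formula, $\Phi_\xi(A_h)$ is a rational function $\psi(s)$ of degree at most $C$. Its derivative is $\psi'(s)=-\tau u^T\nabla_\xi u$. Unless $\psi$ is constant, it takes each value at most $C$ times. By a change of variables, the set
$$\{s:\ |\psi(s)-\phi|\le C\varepsilon,\ |\psi'(s)|\ge\tau\delta\}$$
has length at most $C\varepsilon/\delta$. Thus (14) and (15) hold together with probability at most $Cd\varepsilon/\delta$.

Sum over the list, and use $n\le d=L^4$ and $\varepsilon<q^{L-1}$. This gives
$$\tfrac12-o(1)\ \le\ Cn^2d\,\varepsilon/\delta\ \le\ CL^{17}q^{(2ML-m)/(2M)}.$$
Taking logarithms completes the proof. ∎

## 4. Attaining the Bound

We first recall that $r$ systems with different shifts and unrelated right-hand sides cost about one solve (Lemma 6). This observation is due to Osborn [16]. We then obtain backward stability at the same leading cost, for one step (Theorem 7) and for a whole run (Theorem 8). In both, the perturbation is built from residuals, as in [2, 6].

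**Lemma 6.** *Let $A$ be symmetric with spectrum in $[-\beta,-\alpha]$, and let $0<\sigma_1<\dots<\sigma_r$. Given $y_1,\dots,y_r$ and $\ell\ge1$, one can compute, with $\ell+C$ products, vectors $x_l$ such that*
$$\|y_l-(\sigma_lI-A)x_l\|\le Cq(\sigma_1)^\ell\|y_l\|\qquad(l=1,\dots,r).$$
*Here $C$ depends only on $\alpha$, $\beta$ and, locally uniformly, on the shifts.*

*Proof.* Take $x_l=0$ if $y_l=0$, and scale the other $y_l$ to unit norm. Let $\lambda_l$ be the Lagrange polynomials for the nodes $\sigma_1,\dots,\sigma_r$, and put $y=\sum_k\lambda_k(A)y_k$. Then $\|y\|\le C$.

The polynomial $\lambda_k-\delta_{kl}$ vanishes at $\sigma_l$. Hence $y-y_l=(\sigma_lI-A)h_l$, where $y$ and the $h_l$ can be computed with $C$ products. One Krylov space of $y$ contains, for every $l$, a vector $x_l'$ with $\|y-(\sigma_lI-A)x_l'\|\le2q(\sigma_1)^\ell\|y\|$. Take $x_l=x_l'-h_l$. ∎

**Theorem 7.** *Let $\xi^0$ be regular and $\varepsilon$ sufficiently small. There is a deterministic solver of cost at most $2ML_{\sigma_1^0}(\varepsilon)+C$ that computes, for every admissible system, a symmetric $F$ with $\|F\|\le\varepsilon$ and the exact TBIRKA matrices (2) for $(A+F,N,b,c)$. It therefore solves the step task, unless the exact step for $A+F$ has singular $W^TV$. The constant $C$ does not depend on $N$, $b$ or $c$.*

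*Proof.* Write $\sigma_l=\sigma_l^0$ and $q=q(\sigma_1)$. We treat the $2M$ equations (1) in order. We maintain a symmetric matrix $\tilde A=A+F$, with $F$ known, for which the equations treated so far hold exactly. Let $\mathcal X$ be the span of the columns of their solutions. A product with $\tilde A$ costs one product with $A$.

Let $y_l$ be the columns of the next right-hand side, and let $x_l=(\sigma_lI-\tilde A)^{-1}y_l$. Put
$$\mathcal Y=\sum_{i=0}^r\tilde A^i\big(\mathcal X+\operatorname{span}\{y_1,\dots,y_r\}\big),\qquad d_l=\operatorname{dist}(x_l,\mathcal Y).$$
The space $\mathcal Y$ has dimension at most $C$. The minimal residual approximation of $x_l$ from $\mathcal Y$ has residual at most $Cd_l$. Applying Lemma 6 to these residuals gives approximations with errors at most $Cq^\ell d_l$.

Let $\mathcal S$ be spanned by these approximations and $\mathcal Y$. The Galerkin solutions $\tilde x_l\in\mathcal S$ have residuals $g_l=y_l-(\sigma_lI-\tilde A)\tilde x_l$ with
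$$g_l\perp\mathcal S,\qquad\|\tilde x_l-x_l\|+\|g_l\|\le Cq^\ell d_l .$$
All this costs $\ell+C$ products.

Let $x=x_0+\sum_la_lx_l$ and $\tilde x=x_0+\sum_la_l\tilde x_l$, with $x_0\in\mathcal X$. Since $\tilde Ax_k=\sigma_kx_k-y_k$, we have $\lambda_l(\tilde A)x-a_lx_l\in\mathcal Y$. So $|a_l|d_l\le C\|x\|$, and therefore
$$\|\tilde x-x\|+\Big\|\sum_la_lg_l\Big\|\le Cq^\ell\|x\|.$$
For large $\ell$, it follows that $\|\sum_la_lg_l\|\le Cq^\ell\|\tilde x\|$. Thus $\tilde x\mapsto\sum_la_lg_l$ is a well-defined linear map $\Delta$ of norm at most $Cq^\ell$. Extend it by zero on the orthogonal complement of its domain.

We have $\Delta\mathcal X=0$, $\Delta\tilde x_l=g_l$ and $\Delta^T\mathcal S=0$. Replacing $\tilde A$ by $\tilde A-\Delta-\Delta^T$ therefore keeps the earlier equations exact, and makes the $\tilde x_l$ exact solutions.

After $2M$ rounds, $\|F\|\le Cq^\ell$, which is at most $\varepsilon$ for $\ell=L_{\sigma_1}(\varepsilon)+C$. The spectrum of $\tilde A$ may leave $[-\beta,-\alpha]$ by $\varepsilon$. This changes $q^\ell$ only by a factor $1+\mathcal O(\ell\varepsilon)$, so the estimates above remain valid. Forming (2) takes $r$ more products. ∎

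For a whole run, we solve the fixed point problem on a growing subspace. This is in the spirit of the surrogate models of Castagnotto and Lohmann [5]. At the end, every residual is orthogonal to every computed solution, so the orthogonality conditions of [7] hold.

**Theorem 8.** *Fix the parameters of contractivity and $\eta>0$. Let $0<\omega\le1$, and let $\varepsilon$ be sufficiently small. There is a deterministic solver for the run task on all contractive systems with $s_{\min}(U(\xi^*))\ge\omega$ that makes at most*
$$(p+\eta)\,L_{\sigma_1^*}(\varepsilon\omega)+C$$
*products. Here $\sigma_1^*$ is the smallest shift of $\xi^*$, and $C$ does not depend on $\omega$. For TBIRKA, $p=2M$. For BIRKA,*
$$p=p(\rho)=2\,\log\frac{C_1}{\rho(1-\rho)}\Big/\log\frac1{2\rho-\rho^2},$$
*where $C_1$ depends only on $\alpha$, $\beta$ and a compact set of distinct positive shifts containing those that occur in $\mathcal B$. In particular, $p(\rho)\to2$ as $\rho\to0$.*

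*Proof.* Let $\theta>0$ be a small number, to be fixed at the end. Until then, the constants $C$ do not depend on $\theta$.

*Step 1: refinement.* We claim that, for $\xi\in\mathcal B$, the error of any approximation to $U(\xi)$ can be reduced by a factor $C\theta$ using $pL_{\sigma_1}(\theta)+C$ products.

For TBIRKA, the equation for the correction is block triangular. It has $2M$ diagonal blocks $X\mapsto X\Sigma-AX$. We use forward substitution and Lemma 6 with $\ell=L_{\sigma_1}(\theta)$.

For BIRKA, we apply Lemma 6 to the residual of each equation in (3), add the result to the approximation, and repeat. Each sweep multiplies the Frobenius norm of the residual by at most $\rho+C_0q(\sigma_1)^\ell$, where $C_0$ comes from Lemma 6. Take the least $\ell\ge1$ with $C_0q(\sigma_1)^\ell\le\rho(1-\rho)$. A sweep over both equations then contracts by $2\rho-\rho^2$, and costs at most
$$2\log\frac{C_1}{\rho(1-\rho)}\Big/\log\frac1{q(\sigma_1)}$$
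products. The claim follows.

*Step 2: the starting subspace.* For a subspace $\mathcal S$, put $E_{\mathcal S}(\xi)=\|(I-\Pi_{\mathcal S})U(\xi)\|$. Expand every resolvent in $U(\xi)$ as
$$(\sigma_lI-A)^{-1}=\sum_{i\ge0}(\sigma_l+\beta)^{-i-1}(A+\beta I)^i.$$
These series, and the Volterra series in the case of BIRKA, converge in $C^1(\mathcal B)$ uniformly over contractive systems.

Start with the span of all words in $A,N,N^T$, up to a length depending on $\theta$, applied to $b$ and $c^T$. For this space and every larger one, $E_{\mathcal S}$ is at most $\theta$ and is $\theta$-Lipschitz on $\mathcal B$. The cost of this step does not depend on $\varepsilon$ or $\omega$. We always store the products of $A$ with a basis of $\mathcal S$.

*Step 3: enlarging the subspace.* Let $U_{\mathcal S}(\xi)$ be the Galerkin solution of (1) or (3) in $\mathcal S$, and let $\mathcal T_{\mathcal S}(\xi)$ be the resulting reduced model. Computing them needs no new products. The compressions of $A$ and $N$ obey the same bounds as $A$ and $N$, so the compressed equations have bounded inverses. Therefore, for small $\theta$,
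$$\|U_{\mathcal S}(\xi)-U(\xi)\|+\|\mathcal T_{\mathcal S}(\xi)-\mathcal T(\xi)\|\le CE_{\mathcal S}(\xi).$$
In particular, $\mathcal T_{\mathcal S}$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point. Let $\xi_{\mathcal S}$ be the lexicographically first one. Since $\mathcal T$ is a contraction,
$$\|\xi_{\mathcal S}-\xi^*\|\le CE_{\mathcal S}(\xi_{\mathcal S})\le C\big(E_{\mathcal S}(\xi^*)+\theta\|\xi_{\mathcal S}-\xi^*\|\big).$$
So, for small $\theta$, both $\|\xi_{\mathcal S}-\xi^*\|$ and $E_{\mathcal S}(\xi_{\mathcal S})$ are at most $CE_{\mathcal S}(\xi^*)$.

Refine $U_{\mathcal S}(\xi_{\mathcal S})$ by Step 1, and adjoin the new columns to get $\mathcal S^+$. Then
$$E_{\mathcal S^+}(\xi^*)\le E_{\mathcal S^+}(\xi_{\mathcal S})+\theta\|\xi_{\mathcal S}-\xi^*\|\le C\theta\,E_{\mathcal S}(\xi^*).$$
The shifts of $\xi_{\mathcal S}$ are within $C\theta$ of those of $\xi^*$. Hence one enlargement costs at most $pL_{\sigma_1^*}(\theta)+C$ products.

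*Step 4: the backward error.* Stop after $\lceil\log(\varepsilon\omega/C')/\log(C\theta)\rceil$ enlargements, for a large constant $C'$. Then $E_{\mathcal S}(\xi^*)\le\varepsilon\omega/C'$. Return $\xi_{\mathcal S}$.

The matrix $\tilde U=U_{\mathcal S}(\xi_{\mathcal S})$ has $s_{\min}(\tilde U)\ge\omega/2$. Let $\mathcal R$ be its residual in (1) or (3), taken as right side minus left side. The columns of $\mathcal R$ are orthogonal to $\mathcal S$, and $\|\mathcal R\|\le\varepsilon\omega/4$. With the pseudoinverse $\tilde U^\dagger$, put
$$F=-\mathcal R\tilde U^\dagger-(\mathcal R\tilde U^\dagger)^T.$$
Then $\|F\|\le\varepsilon$, $F\tilde U=-\mathcal R$ and $\tilde U^TF\tilde U=0$. So $\tilde U$ solves the equations for $A+F$ exactly, and the matrices (2) are unchanged by $F$. Hence $\mathcal T_F(\xi_{\mathcal S})=\xi_{\mathcal S}$. By (4), $\mathcal T_F$ is a contraction of $\mathcal B$, so $\xi_{\mathcal S}=\lim_i\mathcal T_F^{\,i}(\xi^0)$.

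Finally, as $\theta\to0$,
$$\frac{pL_{\sigma_1^*}(\theta)+C}{\log(1/(C\theta))}\ \longrightarrow\ \frac{p}{\log(1/q(\sigma_1^*))},$$
uniformly on $\mathcal B$. Fixing $\theta$ small in terms of $\eta$ gives the stated count. ∎

**Corollary 9.** *Fix $M$, $r$, distinct shifts $\Sigma^0$ in $[\alpha,\beta]$, a vector $\hat c^0$ without zero entries, and $\eta>0$. Let $\hat N^0$ be generic and of sufficiently small norm, and then let $\varepsilon$ be sufficiently small. Put $L=L_{\sigma_1^0}(\varepsilon)$. On $\mathcal Z_\varepsilon$, the least cost of the run task, with success probability at least $1/2$, is*

* *between $(2M-\eta)L$ and $(2M+\eta)L$ for TBIRKA;*
* *at most $(2+\eta)L$ for BIRKA.*

*Proof.* The lower bound is Theorem 5. By Lemma 2, Theorem 8 applies to both algorithms on $\mathcal Z_\varepsilon$, with $\omega=1/(CL)$ and $|\sigma_1^*-\sigma_1^0|\le C/L$. Hence $L_{\sigma_1^*}(\varepsilon\omega)=L+\mathcal O(\log L)$. For BIRKA, $\rho=\|\hat N^0\|^2/\sigma_1^0$ can be made as small as we like, while the shifts in $\mathcal B$ are kept in a fixed compact set. So $p(\rho)$ can be made arbitrarily close to $2$. ∎

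## 5. Conclusions & Future Work

We have determined how far the cost of a backward stable TBIRKA can be lowered, for symmetric state matrices, generic initial guesses with real poles, and high accuracy. Work can be shared between the $r$ shifts, and between the outer iterations of a nondegenerate run. In the worst case, no fixed fraction of it can be saved across the $M$ Volterra terms.

Lemma 3 shows the reason. Truncation limits the length of the words that enter the reduced model. This makes the sensitivity matrix triangular and of full rank $2M$, and each unit of this rank costs one solve. By Corollary 9, BIRKA avoids this cost when the bilinear term is small.

Several directions remain open. First, our results let $\varepsilon\to0$ with $M$, $r$ and $\hat N^0$ fixed, so they claim no separation at tolerances comparable to the truncation error. Second, the upper bounds count only products in exact arithmetic. Their constants can be large, and the device of Lemma 6 is sensitive to rounding [16]. Third, the lower bound does not cover preconditioners that read the entries of $A$. Finally, Theorem 5 holds for any class of systems that contains the admissible ones, but we have not determined the sharp cost for nonsymmetric $A$, complex shifts or several inputs.

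## References

[1] K. Ahuja, E. de Sturler, S. Gugercin and E. R. Chang, Recycling BiCG with an application to model reduction, *SIAM J. Sci. Comput.* 34 (2012).

[2] C. Beattie, S. Gugercin and S. Wyatt, Inexact solves in interpolatory model reduction, *Linear Algebra Appl.* 436 (2012).

[3] P. Benner and T. Breiten, Interpolation-based $\mathcal H_2$-model reduction of bilinear control systems, *SIAM J. Matrix Anal. Appl.* 33 (2012).

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *COLT* (2020), arXiv:1911.02212.

[5] A. Castagnotto and B. Lohmann, A new framework for $\mathcal H_2$-optimal model reduction, *Math. Comput. Model. Dyn. Syst.* 24 (2018).

[6] R. Choudhary and K. Ahuja, Stability analysis of bilinear iterative rational Krylov algorithm, *Linear Algebra Appl.* 538 (2018).

[7] R. Choudhary and K. Ahuja, Inexact linear solves in model reduction of bilinear dynamical systems, arXiv:1903.01143 (2019).

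[8] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces I*, North-Holland, 2001.

[9] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842 (2026).

[10] H. Faßbender, S. Gugercin and T. Peters, Truncated $\mathcal H_2$ optimal model order reduction for bilinear quadratic output systems, arXiv:2610.37387 (2026).

[11] G. Flagg and S. Gugercin, Multipoint Volterra series interpolation and $\mathcal H_2$ optimal model reduction of bilinear systems, *SIAM J. Matrix Anal. Appl.* 36 (2015).

[12] A. Greenbaum, *Iterative Methods for Solving Linear Systems*, SIAM, 1997.

[13] V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, *Math. USSR-Sb.* 1 (1967).

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

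[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] J. Osborn, Initial guesses for multi-shift solvers, arXiv:0810.1081 (2008).

[17] O. Shamir, A simple complexity lower bound for solving $Ax=b$, arXiv:2609.10874 (2026).
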